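# Dimension-Free Approximation Rates for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the $n^{-1/2}$ rate of Maurey, Jones and Barron for approximation by $n$ neurons can be improved by a power of $n$, with constants independent of the input *dimension*. For bounded inputs and weights, the answer is governed by the complex singularities of the activation. The optimal uniform rate is $\Theta(1/n)$ if the activation is holomorphic on an open disc containing the range of the preactivations. The optimal exponent lies strictly between $1/2$ and $1$ if the activation is analytic on that range but has a singularity inside the disc spanned by it. It equals $1/2$ if analyticity fails inside the range. In the middle case, we determine the gain over $1/2$ up to an absolute constant factor. For sigmoid networks under mean-square error on the sphere, we find the exact exponent.

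## 1 Introduction

A basic theorem of learning theory says that a two-layer network of any width, with outer weights of bounded $\ell_1$ norm, can be approximated by $n$ neurons with error $O(n^{-1/2})$ (Pisier, 1981; Jones, 1992; Barron, 1993). The proof samples neurons at random, and the rate does not deteriorate with the dimension $d$. If the activation is Lipschitz and the inputs and inner weights have bounded Euclidean norm, the bound holds uniformly over inputs, with a constant that is also independent of $d$ (see Bach, 2017).

In this paper, we ask whether sampling gives the best dimension-free rate. Let $\sigma:[-1,1]\to\mathbb R$ be Lipschitz and not affine, and let $B^d$ be the Euclidean unit ball. The targets and the networks of width $n$ are
$$
f_\mu(x)=\int_{B^d}\sigma(\langle w,x\rangle)\,d\mu(w),\qquad g(x)=\sum_{j=1}^n \alpha_j\,\sigma(\langle w_j,x\rangle+b_j),
$$
where $\mu$ is a signed measure of total variation at most $1$, $\alpha_j\in\mathbb R$, and $\|w_j\|+|b_j|\le1$. An activation $\rho$ with inner weights of norm at most $R$ corresponds to $\sigma(t)=\rho(Rt)$. We study
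$$
E_n=\sup_{d}\ \sup_{\mu}\ \inf_{g}\ \sup_{x\in B^d}|f_\mu(x)-g(x)|,\qquad \beta=\sup\{\gamma: E_n=O(n^{-\gamma})\}. \tag{1}
$$
Thus every target, in every dimension, can be compressed to $\varepsilon^{-1/\beta-o(1)}$ neurons with error $\varepsilon$. We define $E_n^{(2)}$ and $\beta_2$ in the same way, with the error measured in $L^2$ of the uniform probability measure on the unit sphere. Clearly $\beta\le\beta_2$.

Many improvements of $n^{-1/2}$ are known, but they fade as $d$ grows. Makovoz (1996) gains $1/(2d)$ in the exponent for sigmoidal networks. Klusowski and Barron (2018), Mhaskar (2020), and Siegel and Xu (2024) obtain gains of the order of the smoothness divided by $d$. For analytic activations and fixed $d$, the error decays faster than any power of $n$, with constants that depend on $d$. Closest to our setting, Karnin and Liberty (2019) use discrepancy to get $O(\sqrt d/n)$ for power series with a large enough radius of convergence. This is no better than sampling once $d\ge n$. For kernel density estimates, the same loss is unavoidable if one only selects among the given terms (Phillips and Tai, 2020). As far as we know, $\beta\ge1/2$ has remained the best bound for activations such as the sigmoid, and it was not known which activations admit a better one.

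We answer this question with direct and inverse theorems. Let $\varrho(t)$ be the radius of convergence of the Taylor series of $\sigma$ at $t$, with $\varrho(t)=0$ if $\sigma$ is not analytic at $t$, and put
$$
\kappa=\min\Big\{1,\ \inf_{|t|<1}\frac{\varrho(t)}{1-|t|}\Big\}. \tag{2}
$$
If $\sigma$ is analytic at the two endpoints, we show that
$$
\kappa/\pi\ \le\ \beta-\tfrac12\ \le\ 1.03\,\kappa,
$$
and that $\beta=1$ exactly when $\kappa=1$. For example, GELU has rate $\Theta(1/n)$ for every $R$, whereas ReLU has $\beta=1/2$. The logistic sigmoid has a phase transition at $R=\pi$. Below it the rate is $\Theta(1/n)$, and above it $1/2<\beta<1$ with $\beta-1/2=\Theta(1/R)$. For this activation we also compute $\beta_2$ exactly for every $R>\pi$. All our lower bounds on the error hold for sums of $n$ arbitrary continuous ridge functions.

## 2 The Algorithm

> **Algorithm 1** Dimension-free compression of a shallow network
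>
> **Input:** a signed measure $\mu$ and an integer $m\ge2$
>
> 1. Split $\sigma=q+e$, where $q(t)=\sum_{p\le P}q_pt^p$ is given by Lemma 3.
> 2. For each $p\le P$, approximate $\int\langle w,x\rangle^p\,d\mu(w)$ by the function $g_p$ of Lemma 2.
> 3. Approximate $\int e(\langle w,x\rangle)\,d\mu(w)$ by a Monte Carlo average $g_e$ of size $m$.
> 4. **Return** $\sum_pq_pg_p+g_e$, converted to a network by Lemma 4.

The algorithm rests on the fact that monomials can be compressed at rate $1/m$. It therefore pays to move most of $\sigma$ into a polynomial, even one with large coefficients, and to leave only a small remainder to plain sampling.

Throughout, constants may depend on $\sigma$ and on other fixed parameters, but never on $n,m,p,d$ or $\mu$.

### 2.1 Construction of the Low-rank Approximations

Write $d\mu=\xi\,d\nu$, where $\nu$ is a probability measure and $|\xi|\le1$, and draw $w_1,\dots,w_m$ independently from $\nu$. The following bound is standard.

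**Lemma 1.** For every Lipschitz $\varphi:[-1,1]\to\mathbb R$,
$$
\mathbb E\sup_{x\in B^d}\Big|\int\varphi(\langle w,x\rangle)\,d\mu(w)-\frac1m\sum_{j=1}^m\xi(w_j)\varphi(\langle w_j,x\rangle)\Big|\le\frac{2|\varphi(0)|+4\,\mathrm{Lip}(\varphi)}{\sqrt m}.
$$

*Proof.* Symmetrize with random signs $\epsilon_j$, apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to $\varphi-\varphi(0)$, and use $\mathbb E\|\sum_j\epsilon_jw_j\|\le\sqrt m$. ∎

Taking $\varphi=\sigma$ gives $\beta\ge1/2$. For a monomial, the Monte Carlo average is an unbiased low-rank estimate of a tensor, and we can correct it in every direction where the error exceeds a threshold. The correction is the greedy step of Frieze and Kannan (1999), used for tensors by Fernandez de la Vega et al. (2005). A similar gain appears in greedy kernel interpolation (Wenzel et al., 2023).

**Lemma 2.** For all $p\ge0$ and $m\ge1$, there is a linear combination $g_p$ of at most $2m$ functions $\langle w,\cdot\rangle^p$, $w\in B^d$, such that
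$$
\sup_{x\in B^d}\Big|\int\langle w,x\rangle^p\,d\mu(w)-g_p(x)\Big|\le\frac1m .
$$

*Proof.* The case $p=0$ is trivial. For $p\ge1$, let $T=\int w^{\otimes p}d\mu(w)$ and $S=\frac1m\sum_j\xi(w_j)w_j^{\otimes p}$. Since $\mathbb E\|T-S\|_F^2\le1/m$, we can fix a sample with $\|T-S\|_F^2\le 1/m$.

As long as some $x\in B^d$ has $\alpha:=\langle T-S,x^{\otimes p}\rangle$ with $|\alpha|>1/m$, replace $S$ by $S+\alpha x^{\otimes p}$. Each step decreases $\|T-S\|_F^2$ by $2\alpha^2-\alpha^2\|x\|^{2p}>1/m^2$, so there are at most $m$ steps. Take $g_p(x)=\langle S,x^{\otimes p}\rangle$. ∎

### 2.2 Splitting of the Activation

For $0<a<\pi/4$, define the lens
$$
L_a=\{\tanh s:|\mathrm{Im}\,s|\le a\}\cup\{\pm1\}=\{z\in\mathbb C:|z|^2+2|\mathrm{Im}\,z|\cot 2a\le1\}.
$$
It has vertices $\pm1$, and its boundary crosses the imaginary axis at $\pm i\tan a$. As $a$ goes from $0$ to $\pi/4$, it grows from the interval $[-1,1]$ to the unit disc.

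**Lemma 3.** Suppose $\sigma$ extends holomorphically to a neighborhood of $L_a$. For every $m\ge2$, there is a real polynomial $q(t)=\sum_{p\le P}q_pt^p$ with $P=O(\log m)$ such that, with $e=\sigma-q$ on $[-1,1]$,
$$
\sum_p|q_p|=O\big(m^{1/2-2a/\pi}\big),\qquad |e(0)|+\mathrm{Lip}(e)=O\big(m^{-2a/\pi}\log m\big).
$$

The proof is in Appendix A. Polynomial approximations of the sigmoid with controlled coefficients were used earlier, for learning halfspaces, by Shalev-Shwartz et al. (2011).

### 2.3 Implementation by Neurons

The last step is the classical finite-difference construction (see Mhaskar, 1996).

**Lemma 4.** Suppose $\sigma$ is analytic near $0$ and $\sigma^{(p)}$ does not vanish identically there. For every $w\in B^d$, the function $\langle w,\cdot\rangle^p$ is a uniform limit on $B^d$ of networks of width $p+1$.

*Proof.* Choose $b$ near $0$ with $\sigma^{(p)}(b)\ne0$. As $\tau\to0$,
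$$
\tau^{-p}\sum_{j=0}^p(-1)^{p-j}\binom pj\sigma(b+j\tau t)\longrightarrow\sigma^{(p)}(b)\,t^p
$$
uniformly for $|t|\le1$. Substitute $t=\langle w,x\rangle$. ∎

## 3 Analysis

The first theorem identifies the best rate that any activation can have.

**Theorem 1.** We always have $E_n=\Omega(1/n)$. If $\sigma$ extends holomorphically to a neighborhood of the closed unit disc, then $E_n=\Theta(1/n)$.

Next, we consider activations with singularities inside the disc. Algorithm 1 still improves on sampling.

**Theorem 2.** If $\sigma$ extends holomorphically to a neighborhood of $L_a$, then
$$
E_n=O\big(n^{-1/2-2a/\pi}\log^3n\big).
$$

To state the converse, define for $1/2\le\gamma\le1$
$$
\Psi(\gamma)=\sup_{0<v<1}\frac{1-v^{2\gamma}-(1-v)^{2\gamma}}{2v^\gamma}. \tag{3}
$$
The quotient is strictly increasing in $\gamma$, vanishes at $v=1$, and lies between $0$ and $\gamma v^{1-\gamma}$. Hence for $\gamma<1$ the supremum is attained, and it is continuous and strictly increasing in $\gamma$. It is also left-continuous at $1$, being an increasing supremum of continuous functions. Since $\Psi(1/2)=0$ and $\Psi(1)=1$, the map $\Psi$ is an increasing homeomorphism from $[1/2,1]$ onto $[0,1]$. The choice $v=1/2$ gives
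$$
\Psi(\gamma)\ge\sqrt2\sinh\big((\gamma-\tfrac12)\log2\big)\ge0.98\,(\gamma-\tfrac12). \tag{4}
$$

**Theorem 3.** We always have $\beta\le\Psi^{-1}(\kappa)$. In particular, $\beta=1/2$ if $\sigma$ fails to be analytic at some point of $(-1,1)$. Moreover, if $E^{(2)}_n=O(n^{-\gamma})$ for some $\gamma\in(1/2,1]$, then $\varrho(0)\ge\Psi(\gamma)$.

Thus even infinite differentiability is not enough to improve the exponent. Theorems 2 and 3 together give the characterization.

**Corollary 1.** Suppose $\sigma$ extends holomorphically to neighborhoods of $-1$ and $1$. Then
$$
\frac12+\frac{\arcsin\kappa}{\pi}\ \le\ \beta\ \le\ \Psi^{-1}(\kappa)\ \le\ \frac12+1.03\,\kappa .
$$
In particular, $\beta>1/2$ if and only if $\sigma$ is analytic on $(-1,1)$, and $\beta=1$ if and only if $\sigma$ extends holomorphically to the open unit disc.

For common activations, Theorems 1–3 give the following. The sigmoid, softplus and SiLU are singular exactly at the odd multiples of $i\pi$. So for $R>\pi$ they have $\kappa=\pi/R$, and Theorem 2 applies whenever $\tan a<\pi/R$.

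| Activation $\rho$ | Weight norm | Dimension-free rate |
|---|---|---|
| GELU, erf, exp, sin | any $R$ | $E_n=\Theta(1/n)$ |
| sigmoid, softplus, SiLU | $R<\pi$ | $E_n=\Theta(1/n)$ |
| sigmoid, softplus, SiLU | $R>\pi$ | $\frac12+\frac2\pi\arctan\frac\pi R\le\beta\le\Psi^{-1}(\frac\pi R)<1$ |
| ReLU, its powers, ELU | any $R$ | $\beta=\frac12$ |

Finally, we show that $\Psi$ gives the exact answer for mean-square error.

**Theorem 4.** Let $\sigma(t)=1/(1+e^{-Rt})$ or $\sigma(t)=\tanh(Rt/2)$, with $R>\pi$. Then $\beta_2=\Psi^{-1}(\pi/R)$.

For instance, $R=2\pi$ gives $0.795\le\beta\le\beta_2\approx0.845$.

### 3.1 Proof of Theorem 1

For the upper bound, write $\sigma(t)=\sum_p\sigma_pt^p$ with $|\sigma_p|\le C\theta^p$ and $\theta<1$. Choose $c>0$ with $2c\sum_p(p+1)\theta^{p/2}\le1$, and put $m_p=\lfloor cn\theta^{p/2}\rfloor$. For each $p$ with $\sigma_p\neq0$ and $m_p\ge1$, apply Lemma 2 with $m=m_p$ and then Lemma 4. Drop all other degrees.

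The width is at most $\sum_p2m_p(p+1)\le n$. Whether or not degree $p$ is dropped, its error is at most $2|\sigma_p|/(cn\theta^{p/2})$, apart from the arbitrarily small error of Lemma 4. These errors sum to $O(1/n)$.

For the lower bound, since $\sigma$ is continuous and not affine, there are $t$ and $\tau>0$ with $|t|+3\tau\le1$ and
$$
\Delta:=\sigma(t+2\tau)-2\sigma(t+\tau)+\sigma(t)\ne0 .
$$
Let $d=2n$ and $f(x)=\frac1d\sum_i\sigma(x_i)$. Let $g$ be any function of $n$ linear forms, and let $\Pi$ be the orthogonal projection onto their common kernel. As $\operatorname{tr}\Pi\ge d/2$, some $i$ has $\Pi_{ii}\ge1/2$. The vector $z=\Pi\mathbf e_i/\Pi_{ii}$ has $z_i=1$ and $\|z\|\le\sqrt2$, and $g$ is constant in the direction $z$. The functional
$$
F\mapsto F\big((t+\tau)\mathbf e_i+\tau z\big)-F\big((t+\tau)\mathbf e_i\big)-F(t\mathbf e_i+\tau z)+F(t\mathbf e_i)
$$
uses four points of $B^d$. It vanishes on $g$ and equals $\Delta/d$ on $f$. Hence $E_n\ge|\Delta|/(8n)$. ∎

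### 3.2 Proof of Theorem 2

If $\sigma$ is a polynomial, Theorem 1 applies. Otherwise Lemma 4 is available for every $p$, and we run Algorithm 1. By Lemmas 1–3, some outcome has uniform error at most
$$
\frac{\sum_p|q_p|}{m}+\frac{2|e(0)|+4\,\mathrm{Lip}(e)}{\sqrt m}=O\big(m^{-1/2-2a/\pi}\log m\big).
$$
Since $e=\sigma-q$, the output consists of $m$ neurons and at most $3m(P+1)$ ridge monomials of degree at most $P$. By Lemma 4, it is a uniform limit of networks of width $O(m\log^2m)$. Take $m$ of order $n/\log^2n$. ∎

### 3.3 Proof of Theorem 3

We first show that a fast rate forces the spherical harmonic coefficients of $\sigma$ to be small in every dimension. We then let the degree and the dimension grow proportionally, and deduce analyticity. The targets that matter have dimension of order $\log n$.

We recall some standard facts (Dai and Xu, 2013). Let $d\ge3$ and $\ell=(d-2)/2$. The Gegenbauer polynomials are defined by $\sum_pC_p(t)s^p=(1-2ts+s^2)^{-\ell}$. Put
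$$
M_p=C_p(1)=\binom{p+d-3}{p},\qquad N_p=\Big(1+\frac p\ell\Big)M_p,\qquad G_p=\frac{C_p}{M_p}.
$$
Then $N_p$ is the dimension of the space of spherical harmonics of degree $p$, and $M_p\le N_p\le(2p+1)M_p$.

Let $\omega_d$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(d-3)/2}$. The polynomials $\sqrt{N_p}\,G_p$ form an orthonormal basis of $L^2(\omega_d)$. For continuous $\varphi$, put $\lambda_p(\varphi)=\int\varphi\, G_p\,d\omega_d$. The Funk–Hecke formula says that, for a harmonic $Y$ of degree $p$, a unit vector $w$, and $x$ uniform on the sphere,
$$
\mathbb E\big[\varphi(\langle w,x\rangle)Y(x)\big]=\lambda_p(\varphi)\,Y(w).
$$

For $r>0$, let $c_p(r)=i^{-p}C_p(ir)$. The Gegenbauer recurrence and generating function become
$$
(p+1)\,c_{p+1}=(2p+d-2)\,r\,c_p+(p+d-3)\,c_{p-1},\qquad c_0=1,\quad c_{-1}=0, \tag{5}
$$
$$
\sum_pc_p(r)s^p=(1-2rs-s^2)^{-\ell}\qquad\text{for } s>0 \text{ with } 2rs+s^2<1. \tag{6}
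$$
By (5), $c_p$ is a polynomial with nonnegative coefficients. Hence $|C_p(z)|\le c_p(r)$ for all complex $|z|\le r$.

The first lemma combines the sign-counting method of Maiorov (1999) with projection onto a single degree, as in Daniely (2017).

**Lemma 5.** There is an absolute constant $c>0$ with the following property. Let $\varphi$ be continuous and $1\le n\le cN_p/(d\log(p+2))$. Then some signed measure $\mu$ on the unit sphere, of total variation at most $1$, satisfies
$$
\Big\|\int\varphi(\langle w,\cdot\rangle)\,d\mu(w)-g\Big\|_{L^2}\ge\frac{|\lambda_p(\varphi)|}2
$$
for every sum $g$ of $n$ continuous ridge functions.

*Proof.* Let $N=N_p$, and let $Y_1,\dots,Y_N$ be an orthonormal basis of the harmonics of degree $p$. By the Funk–Hecke formula, every such $g$ has
$$
\langle g,Y_i\rangle=\sum_{j=1}^n\alpha_jY_i(w_j),\qquad i=1,\dots,N,
$$
for some real $\alpha_j$ and unit vectors $w_j$. The right-hand sides are $N$ polynomials of degree $p+1$ in $k=n(d+1)$ variables.

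For $k\le N$, such polynomials realize at most $(8\mathrm e(p+1)N/k)^k$ sign patterns in $\{-1,0,1\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995). If $c$ is small enough, this number is less than $\exp(N/8)$. By Hoeffding's inequality, a uniform $\epsilon\in\{\pm1\}^N$ differs from a fixed pattern in fewer than $N/4$ places with probability at most $\exp(-N/8)$. So some $\epsilon$ differs from every realized pattern in at least $N/4$ places.

The function $Y=N^{-1/2}\sum_i\epsilon_iY_i$ has norm $1$. Each disagreement contributes at least $1/N$ to $\|Y-g\|_{L^2}^2$, so $\|Y-g\|_{L^2}\ge1/2$ for every $g$. Let $\mu$ have density $Y$ with respect to the uniform measure. Its total variation is at most $1$, and the target equals $\lambda_p(\varphi)Y$. The claim follows because the set of functions $g$ is closed under scaling. ∎

The second lemma adapts Bernstein's telescoping argument for inverse theorems. Here the weight changes with the degree.

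**Lemma 6.** Let $\varphi$ be continuous and $\gamma\in(1/2,1]$. Suppose that
$$
|\lambda_p(\varphi)|\le C(p+d)^2N_p^{-\gamma}\qquad\text{for all }p\ge0,\ d\ge3. \tag{7}
$$
Then $\varphi$ is analytic at $0$, with radius of convergence at least $\Psi(\gamma)$.

*Proof.* Fix $0<r<\Psi(\gamma)$. By (3), there is $v\in(0,1)$ such that $s=v^\gamma$ satisfies
$$
\Phi:=1-2rs-s^2>(1-v)^{2\gamma}. \tag{8}
$$
Put
$$
u=\frac v{1-v},\qquad h=-u\log v-\log(1-v),\qquad P=\lfloor ud\rfloor .
$$
In this proof, $\lesssim$ denotes an inequality that holds for large $d$ up to a factor $d^{O(1)}$. By Stirling's formula, both $M_P$ and $N_P$ equal $\mathrm e^{hd}$ up to such factors.

Let $Q_d$ be the projection of $\varphi$ onto the polynomials of degree at most $P$ in $L^2(\omega_d)$. As a function of $p$, the number $N_p$ is proportional to $(p+\ell)\prod_{i=1}^{d-3}(p+i)$. Hence $N_p/N_P\ge\big(\frac{p+d}{P+d}\big)^{d-2}$ for $p\ge P$. Once $(d-2)(2\gamma-1)\ge6$, Parseval's identity and (7) give
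$$
\|\varphi-Q_d\|^2_{L^2(\omega_d)}=\sum_{p>P}N_p\lambda_p(\varphi)^2\le C^2N_P^{1-2\gamma}\sum_{p>P}\frac{(P+d)^6}{(p+d)^{2}}\lesssim \mathrm e^{(1-2\gamma)hd}. \tag{9}
$$
The density of $\omega_d$ is at most twice that of $\omega_{d-1}$. So $D_d=Q_d-Q_{d-1}$, which has degree at most $P$, also satisfies $\|D_d\|^2_{L^2(\omega_d)}\lesssim \mathrm e^{(1-2\gamma)hd}$.

We now bound $D_d$ in the complex plane. Put $A_p=c_p(r)^2/M_p$. From (5) and $M_{p+1}/M_p=(p+d-2)/(p+1)$, we get
$$
A_{p+1}\ge r^2A_p,\qquad A_{p+1}\ge\frac{p(p+d-3)}{(p+1)(p+d-2)}A_{p-1}\ge\Big(\frac p{p+1}\Big)^2A_{p-1},
$$
the second for $p\ge1$. Using the first inequality at most once and the second repeatedly yields $A_p\le r^{-2}(P+1)^2A_P$ for all $p\le P$. By (6), $c_P(r)\le s^{-P}\Phi^{-\ell}$.

Expand $D_d$ in the orthonormal basis and apply the Cauchy–Schwarz inequality. For $|z|\le r$,
$$
\begin{aligned}
|D_d(z)|^2&\le\|D_d\|_{L^2(\omega_d)}^2\sum_{p\le P}(2p+1)A_p\\
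&\lesssim \mathrm e^{(1-2\gamma)hd}\cdot \mathrm e^{-hd}\,v^{-2\gamma ud}\,\Phi^{-d}
=\Big(\frac{(1-v)^{2\gamma}}{\Phi}\Big)^{d}.
\end{aligned}
$$
By (8), this decays geometrically. Hence $Q_d$ converges uniformly on $|z|\le r$ to a function $Q$ that is holomorphic in $|z|<r$.

On $[-\zeta,\zeta]$, the density of $\omega_d$ is at least $\frac12(1-\zeta^2)^{d/2}$. So for small $\zeta>0$, (9) implies $Q_d\to\varphi$ in $L^2[-\zeta,\zeta]$. By continuity, $\varphi=Q$ near $0$. Since $r<\Psi(\gamma)$ was arbitrary, the lemma follows. ∎

We now prove the theorem. Suppose $E_n=O(n^{-\gamma})$ with $\gamma>1/2$. Theorem 1 gives $\gamma\le1$. Fix $|t_0|<1$ and let
$$
\varphi(t)=\sigma\big(t_0+(1-|t_0|)t\big).
$$
For unit vectors $w,x\in\mathbb R^d$, the vectors
$$
\tilde w=\big(\operatorname{sign}(t_0)\sqrt{|t_0|},\ \sqrt{1-|t_0|}\,w\big),\qquad\tilde x=\big(\sqrt{|t_0|},\ \sqrt{1-|t_0|}\,x\big)
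$$
are unit vectors in $\mathbb R^{d+1}$, and $\sigma(\langle\tilde w,\tilde x\rangle)=\varphi(\langle w,x\rangle)$. A network of width $n$ evaluated at $\tilde x$ is a sum of $n$ continuous ridge functions of $x$.

Take $n=\lfloor cN_p/(d\log(p+2))\rfloor$. If $n\ge1$, Lemma 5 gives $|\lambda_p(\varphi)|\le2E_n$, which implies (7). If $n=0$, then $N_p=O((p+d)^2)$, and (7) follows from $|\lambda_p(\varphi)|\le\|\varphi\|_\infty$. By Lemma 6,
$$
\varrho(t_0)\ge(1-|t_0|)\,\Psi(\gamma).
$$
Thus $\kappa\ge\Psi(\gamma)$, which proves $\beta\le\Psi^{-1}(\kappa)$. For the statement about $E_n^{(2)}$, apply the same argument to $\varphi=\sigma$, without the embedding. ∎

### 3.4 Proof of Corollary 1

The upper bounds are Theorem 3 and (4). For the lower bound, we may assume $\kappa>0$. Fix $a\in(0,\pi/4)$ with $k:=\sin2a<\kappa$. The Taylor series of $\sigma$ define holomorphic functions on the open discs with centers $t\in(-1,1)$ and radii $\kappa(1-|t|)$, and on small discs around $\pm1$. These functions agree on overlaps by the identity theorem.

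We check that the discs cover $L_a$. By symmetry, consider $z=z_1+iz_2\in L_a$ with $0\le z_1<1$.

- Suppose $z_1\ge k^2$, and take $t=(z_1-k^2)/(1-k^2)$. Then $z_1-t=k^2(1-t)$ and $|z_2|\le(1-z_1)\tan2a=k\sqrt{1-k^2}\,(1-t)$. Hence $|z-t|\le k(1-t)$.
- Suppose $z_1<k^2$. Then $|z|\le k$, since otherwise $|z_2|>k\sqrt{1-k^2}$ and $|z|^2+2|z_2|\cot2a>2-k^2>1$.

Theorem 2 now gives $\beta\ge1/2+2a/\pi$, and we let $2a\to\arcsin\kappa$.

If $\sigma$ is analytic on $(-1,1)$ and at the endpoints, then $\kappa>0$ by compactness. Also, $\kappa=1$ exactly when $\sigma$ extends to the open unit disc. The two equivalences follow. ∎

### 3.5 Proof of Theorem 4

Put $y=\pi/R<1$ and $\gamma_*=\Psi^{-1}(y)$. Since $\varrho(0)=y$, Theorem 3 gives $\beta_2\le\gamma_*$. Fix $\gamma\in(1/2,\gamma_*)$. It remains to show $\beta_2\ge\gamma$.

*Step 1: the harmonic coefficients of a neuron.* We have
$$
\tanh\frac{\pi t}{2y}=\frac{4y}\pi\sum_{k\ge1\text{ odd}}\mathrm{Re}\,\frac1{t-iky},
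$$
uniformly on $[-1,1]$. For $r>0$, the quotient $(G_p(t)-G_p(ir))/(t-ir)$ is a polynomial of degree less than $p$, so it is orthogonal to $G_p$. Therefore
$$
\Big|\int\frac{G_p(t)}{t-ir}\,d\omega_d\Big|=\frac1{|G_p(ir)|}\Big|\int\frac{G_p(t)^2}{t-ir}\,d\omega_d\Big|\le\frac{M_p}{c_p(r)}\cdot\frac1{rN_p}\le\frac1{r\,c_p(r)} .
$$
For odd $p$, the polynomial $c_p$ is odd with nonnegative coefficients, so $c_p(ky)\ge k\,c_p(y)$. For even $p$, the coefficient of $\tanh$ vanishes. Summing over $k$, with $\sum_{k\text{ odd}}k^{-2}=\pi^2/8$, bounds the $p$-th coefficient by $\pi/(2c_p(y))$.

The sigmoid equals $\frac12+\frac12\tanh(Rt/2)$, so it obeys the same bound for $p\ge1$. Shrinking the weight only increases $y$. Hence, for both activations, all $w\in B^d$ and all $p\ge1$,
$$
\big|\lambda_p\big(\sigma(\|w\|\,\cdot)\big)\big|\le 2/c_p(y). \tag{10}
$$

*Step 2: a lower bound on $c_p(y)$.* We claim that there are $c>0$ and $d_0$ such that
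$$
c_p(y)\ge c\,M_p^\gamma/(p+1)\qquad\text{for all } p\ge0,\ d\ge d_0. \tag{11}
$$
Put $\eta=(1-\gamma/\gamma_*)/2$ and $K=6/\eta^2$, and choose $d_0$ so that $\ell\ge K$ for $d\ge d_0$. By (5), $c_p(y)\ge y^pM_p$, which settles the case $p<K$.

Let $p\ge K$. For $s>0$ with $\Phi=1-2ys-s^2>0$, equation (6) defines a random variable $X$ by
$$
\Pr(X=j)=c_j(y)\,s^j\,\Phi^\ell .
$$
Differentiating the generating function gives
$$
\mathbb EX=\ell\,\frac{2ys+2s^2}\Phi,\qquad\operatorname{Var}X=\ell\,\frac{2ys+4s^2}\Phi+\frac{(\mathbb EX)^2}\ell .
$$
The mean takes every positive value as $s$ varies, so we can choose $s$ with $\mathbb EX=(1-\eta)p$. Then $\operatorname{Var}X\le2p+p^2/\ell\le\eta^2p^2/2$. By Chebyshev's inequality, some integer $j\in[(1-2\eta)p,\,p]$ has $\Pr(X=j)\ge1/(2p+2)$.

Put $v=s^{1/\gamma_*}\in(0,1)$. Since $\Psi(\gamma_*)=y$, we have $\Phi\le(1-v)^{2\gamma_*}$. Since $\sum_iM_iv^i=(1-v)^{-2\ell}$, we have $M_jv^j(1-v)^{2\ell}\le1$. Thus
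$$
(2p+2)\,c_j(y)\ge\big(v^j(1-v)^{2\ell}\big)^{-\gamma_*}\ge M_j^{\gamma_*}\ge M_p^{\gamma_*j/p}\ge M_p^\gamma ,
$$
where the third inequality uses the log-concavity of $(M_i)$ and $M_0=1$. Finally, (5) gives $c_{i+1}\ge c_{i-1}$ and $c_{i+1}\ge yc_i$ at $r=y$ when $d\ge4$. So $c_p(y)\ge y\,c_j(y)$, and (11) follows.

*Step 3: the approximant.* Let $m$ be large. Since $\sigma$ is analytic on $[-1,1]$, it is within $1/m$ of a polynomial of degree $P_1=O(\log m)$ (Trefethen, 2013, Theorem 8.2). Let $V_p$ be the space of polynomials of degree at most $p$, restricted to the sphere. Let $P\le P_1$ be the largest degree with $\dim V_P\le m$, and let $\Pi$ be the orthogonal projection onto $V_P$. Put
$$
\delta=\sup_{w\in B^d}\big\|(I-\Pi)\,\sigma(\langle w,\cdot\rangle)\big\|_{L^2}.
$$

If $P=P_1$, then $\delta\le1/m$. Otherwise $m<\dim V_{P+1}\le(P_1+1)^d$, so $d\ge d_0$ once $m$ is large. Moreover, $N_p\ge N_{P+1}\ge m/(P_1+1)$ for all $p>P$. By (10) and (11),
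$$
\delta^2\le\frac1{m^2}+\sum_{P<p\le P_1}\frac{4N_p}{c_p(y)^2}\le m^{1-2\gamma}(\log m)^{O(1)} .
$$

In either case, let $g_0$ be the Monte Carlo average of $m$ neurons, and put $g=g_0+\Pi(f_\mu-g_0)$. By independence,
$$
\mathbb E\|f_\mu-g\|^2_{L^2}=\mathbb E\|(I-\Pi)(f_\mu-g_0)\|_{L^2}^2\le\frac{\delta^2}m\le m^{-2\gamma}(\log m)^{O(1)} .
$$
Ridge monomials of degree at most $P$ span $V_P$, so $\Pi(f_\mu-g_0)$ is a combination of at most $m$ of them. By Lemma 4, $g$ is a uniform limit of networks of width $O(m\log m)$. Hence $\beta_2\ge\gamma$, and we let $\gamma\to\gamma_*$. ∎

## 4 Conclusion

In this paper, we characterize the activations for which shallow networks can be compressed polynomially faster than by sampling, uniformly in the dimension. Given analyticity at the two endpoints, there are two criteria: i) the exponent exceeds $1/2$ exactly when the activation is analytic on the range of the preactivations, and ii) it equals $1$ exactly when the activation is holomorphic on the open disc spanned by that range.

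Some questions remain. In the intermediate regime, we determine the uniform-norm gain $\beta-1/2$ only up to a constant factor, and we do not know whether $\beta=\beta_2$ for the sigmoid. Our upper bounds also concern the width alone. Lemma 2 requires optimizing a polynomial over the ball, and Lemma 4 may produce large outer weights. We leave open whether the same exponents can be attained in polynomial time, or with outer weights of bounded $\ell_1$ norm.

## Appendix A. Proof of Lemma 3

We use the substitution $t=\tanh s$, which is standard in sinc approximation (Stenger, 1993). By compactness, there is $\theta\in(0,1)$ such that $\sigma$ is holomorphic near $\theta^{-1}L_a$. The function
$$
H(s)=\frac{\sigma(\theta^{-1}\tanh s)}{\cosh^2s}
$$
is real on the real axis. It is holomorphic on the strip $|\mathrm{Im}\,s|\le a$, where $|H(s)|\le C\mathrm e^{-2|\mathrm{Re}\,s|}$. Shifting the contour shows that its Fourier transform satisfies $|\widehat H(\xi)|\le C\mathrm e^{-a|\xi|}$.

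Put $k=(2/\pi)\log m$ and
$$
H_k(s)=\frac1{2\pi}\int_{-k}^k\widehat H(\xi)\,\mathrm e^{i\xi s}\,d\xi .
$$
This function is entire and real on the real axis. Integrating the bound on $\widehat H$ gives
$$
|H_k(s)|\le C\mathrm e^{(\pi/4-a)k}=Cm^{1/2-2a/\pi}\qquad\text{for }|\mathrm{Im}\,s|\le\pi/4, \tag{12}
$$
$$
|H-H_k|+|H'-H_k'|\le C(1+k)\,\mathrm e^{-ak}=O\big(m^{-2a/\pi}\log m\big)\qquad\text{on }\mathbb R. \tag{13}
$$

The map $\operatorname{artanh}$ sends the unit disc into the strip $|\mathrm{Im}\,s|<\pi/4$. Hence
$$
Q(t)=\frac{H_k(\operatorname{artanh}\theta t)}{1-\theta^2t^2}=\sum_{p\ge0}q_pt^p
$$
is holomorphic for $|t|<1/\theta$ and has real coefficients. Cauchy's estimate on the circle $|t|=\theta^{-1/2}$, together with (12), gives
$$
|q_p|\le Cm^{1/2-2a/\pi}\,\theta^{p/2}.
$$
This proves the bound on $\sum_p|q_p|$.

On $[-1,1]$ we have $\sigma(t)=H(\operatorname{artanh}\theta t)/(1-\theta^2t^2)$. So by (13), $\sigma-Q$ and its derivative are $O(m^{-2a/\pi}\log m)$ there. Since the coefficients decay geometrically, truncating $Q$ at a degree $P=O(\log m)$ changes it and its derivative by at most $1/m$ on $[-1,1]$. The truncation is the required polynomial $q$. ∎
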